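\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\texttt{ONE}\xspace}
\newcommand{\all}{\texttt{ALL}\xspace}
\newcommand{\noisy}{\texttt{NOISY}$(\beta)$\xspace}
\newcommand{\oneb}{\texttt{ONE}$(\beta)$\xspace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Sharp Threshold for Calibration\\ under Auction Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recalibrating click-through-rate (CTR) predictions changes the ads that
an auction shows, and hence the data on which calibration is judged.
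McMahan and Muralidharan showed that this feedback loop can have no
fixed point or exponentially many, and that it is well behaved if bids
and queries reveal nothing about CTRs beyond the predictions. We drop
that assumption and ask how much randomness the auction needs in its
place.

Let $\kappa$ bound the coefficient of variation of the CTRs of shown
ads that share a raw prediction, and multiply auction scores by
Fr\'echet noise of shape $\beta\ge2$. If $\beta\kappa<2$, then in every
position auction exactly one prediction map is calibrated on the ads it
shows, and a simple procedure learns it from polynomially many batches
of traffic. If $\beta\kappa>2$, there can be exponentially many such
maps, and finding one to constant accuracy is PPAD-hard. With no
assumption on CTRs, the threshold is $\beta=1/2$. Finally, for one slot
we show that this noise is nearly optimal for efficiency: every
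symmetric, monotone, scale-invariant rule either makes calibration
PPAD-hard or loses almost the same power of the number of candidates.
\end{abstract}

\section{Introduction}

A CTR predictor is checked against the ads that were served: of the
impressions that received the prediction $0.03$, about three percent
should be clicked. When the check fails, the obvious repair is to
replace each prediction by the rate that was observed. But the
predictions also rank the ads. The repaired predictor serves different
ads, and the check can fail again.

McMahan and Muralidharan~\cite{mm} formalized this problem. They call a
correction of the raw predictions \emph{self-calibrated} if it is
calibrated on the ads that it causes to be shown. They showed that such
corrections can fail to exist or be exponentially numerous, and that
repeated recalibration can cycle. Their positive results assume that,
given the raw prediction, the bid (and for a single slot, the query)
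says nothing more about the CTR. Under that assumption there is no
feedback at all. They ended by asking what randomization can achieve,
and how much auction efficiency it costs.

Every real predictor leaves some variation unexplained. We therefore
ask two questions. How much unexplained variation can an auction
tolerate before calibration becomes ill-posed or intractable? And if we
randomize the ranking in order to tolerate more, how much value must we
give up?

\paragraph{Outline and Summary of Results}
Section~\ref{sec:model} defines the model and its two parameters. The
\emph{dispersion} $\kappa$ measures the variation in CTR that the raw
predictions miss. The parameter $\beta$ measures how closely the
auction follows its scores; with one slot, an ad is shown with
probability proportional to its score raised to the power $\beta$. Our
main result is that for every $\beta\ge2$ the boundary is exactly
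\[
  \beta\kappa=2 .
\]
Section~\ref{sec:below} shows that below this value the self-calibrated
map is unique and can be learned from observed CTRs. This holds for any
number of raw predictions, candidates and slots, any reserve price, and
any dependence among bids, queries and CTRs. Section~\ref{sec:reduction}
turns any unstable example with two raw predictions into a
PPAD-hardness proof, and Section~\ref{sec:above} supplies such an
example whenever $\beta\kappa>2$. The same arguments show that
$\beta=1/2$ is the largest value that works on all instances.

Section~\ref{sec:eff} treats efficiency and general one-slot rules.
Under the deterministic auction, any amount of unexplained variation
makes calibration PPAD-hard. Adding uniform exploration or log-normal
noise does not help. Among rules that avoid hardness, ours is nearly
the most efficient. For example, suppose that CTRs sharing a raw
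prediction differ by at most a factor of two. Then with $m$ candidates
our rule obtains an $\Omega(m^{-0.151})$ fraction of the optimal value,
and no symmetric, monotone, scale-invariant rule that avoids hardness
guarantees more than $O(m^{-0.146})$.

\paragraph{Related Work}
Our model and the recalibration operator come from~\cite{mm}. Somani et
al.~\cite{funnel} measure the miscalibration caused by selection in a
production ad system, express it as a covariance, and correct it by
periodic refitting. Fan et al.~\cite{fan} correct the bias that comes
from maximizing noisy estimates, and Bergemann et al.~\cite{bdlz} design
calibrated signals to raise revenue. These papers do not determine when
the feedback loop can be solved.

A self-calibrated map is a stable point in the sense of performative
prediction~\cite{pzmh}. Retraining is known to converge when the data
distribution is insensitive enough to the model, in Wasserstein
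distance~\cite{pzmh} or $\chi^2$ divergence~\cite{mmg}; Perkins and
Precup~\cite{pp} proved an earlier result of this kind for policy
iteration. Anagnostides et al.~\cite{acpsy} show that finding a stable
point is PPAD-hard just beyond the contraction regime, and Mahrous and
Di Pietro~\cite{mdp} give a spectral threshold for several agents. These
thresholds take the sensitivity as given, and their negative examples
design the response of the data directly. Our response must come from
an auction, and the work lies in finding exactly how sensitive an
auction can be. Stable \emph{mixtures} of models can be found
efficiently~\cite{fp}, but they are stable only on average over the
models deployed, whereas we ask for one map.

Wang~\cite{wang} gives a sharp uniqueness threshold for logit systems
with affine payoffs. An observed CTR is a ratio of clicks to
impressions, so that result does not apply here. Hazan and
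Kakade~\cite{hk} relate PPAD to online calibration with many outcomes;
our outcomes are binary, and the hardness comes from selection.

The noise we use is not new. For one slot it gives the power mechanism,
whose tradeoff between smoothness and approximation was studied by
Epasto et al.~\cite{emmz}, and it was recently proposed for exploration
in generalized second-price auctions~\cite{sgsp}. Our learning procedure
is a continuation method~\cite{ag}. Our reduction starts from the
\textsc{Pure-Circuit} problem~\cite{dfhm}, and the idea of converting
non-uniqueness into hardness at an exact threshold follows Sly's work
on spin systems~\cite{sly}.

\section{Problem Formalization}\label{sec:model}

An instance has finitely many queries and ads. Query $q$ occurs with
probability $\pi_q>0$; in constructions we give unnormalized weights.
Ad $i$ is a candidate for a single query $q_i$. It has a CTR
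$p_i\in(0,1]$, a bid $b_i>0$, and a raw prediction
$z_i\in\{1,\dots,K\}$, which we call its \emph{bucket}. No bucket is
empty. A \emph{prediction map} assigns a number $f(z)>0$ to each bucket,
and gives ad $i$ the score $s_i=b_if(z_i)$. We allow values above one
during learning; a calibrated map never has them.

\paragraph{Selection Mechanisms}
The mechanisms of~\cite{mm} are \one, which shows a highest-scoring ad
with ties broken uniformly, and \all, which shows each ad whose score
exceeds one. We study randomized versions of both.
\begin{description}
\item[\noisy:] Draw independent standard exponential variables $E_i$,
  and replace $s_i$ by $s_iE_i^{-1/\beta}$. Discard the ads whose noisy
  score is below a reserve $r\ge0$, and sort the rest in decreasing
  order. The ad in position $k$ is shown with probability $\alpha_k$,
  where $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\alpha_1>0$.
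\item[\oneb:] The case $r=0$, $\alpha=(1,0,0,\dots)$. Ad $i$ is shown
  with probability $s_i^\beta/\sum_js_j^\beta$, where $j$ ranges over
  the candidates for $q_i$.
\end{description}
The multiplier $E_i^{-1/\beta}$ has the Fr\'echet distribution of shape
$\beta>0$, and tends to one as $\beta\to\infty$. The noisy version of
\all has $r=1$ and every $\alpha_k=1$. One may also view the noise as
variation in the bids, in which case the auction itself is
deterministic.

\paragraph{Calibration}
Let $x_i(f)$ be the probability that ad $i$ is shown when its query
occurs. The impression weight of bucket $z$ is
$N_z(f)=\sum_{i:z_i=z}\pi_{q_i}x_i(f)$. We write $\E_f[\,\cdot\mid z]$
for the average over that bucket with weights $\pi_{q_i}x_i(f)/N_z(f)$.
The recalibration operator is
\[
  T(f)(z)=\E_f[p\mid z].
\]
A map is \emph{self-calibrated} if $T(f)=f$. It is
\emph{$\eps$-self-calibrated} if $|\ln T(f)(z)-\ln f(z)|\le\eps$ for
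every $z$. As in~\cite{mm}, we set sampling error aside: serving one
\emph{batch} with $f$ reveals $T(f)$ and the $N_z(f)$. We mostly work
with $\theta=\ln f$ and $F(\theta)=\ln T(e^\theta)$, taken
coordinatewise.

\paragraph{Unexplained Variation}
The \emph{dispersion} and the \emph{spread} of an instance are,
respectively,
\[
  \sup_{f,z}\frac{\sqrt{\Var_f(p\mid z)}}{\E_f[p\mid z]}
  \qquad\text{and}\qquad
  \max_{i,j:\,z_i=z_j}\frac{p_i}{p_j}.
\]
We use $\kappa$ and $R$ for upper bounds on them. Averaging the CTRs of
ads that share a bucket, bid and query does not change $T$. Once this is
done, the sufficient condition \texttt{E1} of~\cite{mm} says exactly
that the dispersion is zero. A variable with mean $\mu$ and values in
$[a,Ra]$ has variance at most $(\mu-a)(Ra-\mu)\le\mu^2(R-1)^2/(4R)$, so
we can always take
\begin{equation}\label{eq:kR}
  \kappa=\frac{R-1}{2\sqrt R}.
\end{equation}

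\paragraph{Auction Efficiency}
For one slot, the value of a map is
$\EV(f)=\sum_i\pi_{q_i}x_i(f)p_ib_i$. Our benchmark is
$\OPT=\sum_q\pi_q\max_{i:q_i=q}p_ib_i$. This is at least the value of
the best prediction map under \one, calibrated or not.

\paragraph{Questions}
Table~\ref{tab:results} lists our answers to the first two questions
below. Section~\ref{sec:eff} takes up the third.
\begin{description}\itemsep -1pt
\item[Q1] When is there exactly one self-calibrated map?
\item[Q2] When can an $\eps$-self-calibrated map be found efficiently?
\item[Q3] How much value must a selection rule give up to make this
  possible?
\end{description}

\begin{table}[t]
\begin{center}\small
\begin{tabular}{|llll|}
\hline
\noisy & $\beta\le\frac12$ or $\beta\kappa<1$ & iterating $T$ converges & Thm~\ref{thm:plain}\\
\noisy & $\beta\kappa<2$ & unique map, learnable & Thm~\ref{thm:below}\\
\hline
\oneb & $\beta\kappa>2$, $\beta\ge2$ & many maps, PPAD-hard & Thm~\ref{thm:above}\\
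\oneb & $\beta>\frac12$, $\kappa$ large & many maps, PPAD-hard & Thm~\ref{thm:above}\\
\one & any $R>1$ & PPAD-hard & Cor~\ref{cor:one}\\
\hline
\end{tabular}
\end{center}
\caption{Self-calibration as a function of the noise and the
unexplained variation. The last three rows are worst-case
statements.}\label{tab:results}
\end{table}

\section{Below the Threshold: Learning the Unique Map}\label{sec:below}

If a change in $f$ multiplies the show probabilities of all ads in a
bucket by the same factor, the observed CTR of that bucket does not
move. Only the differences among these factors matter. We show that, in
a quadratic sense, the elasticities of the auction lie between $0$ and
$\beta$, and so within $\beta/2$ of a common value. This is the source
of the constant~$2$.

\subsection{The Sensitivity of the Auction}

Fix a query, and regard the show probabilities under \noisy as
functions of $\lambda_i=s_i^\beta$. Let
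$L_{ij}=\partial x_i/\partial\ln\lambda_j$ and $X=\diag(x)$. Note that
every $x_i$ is positive.

\begin{lemma}\label{lem:query}
For any vector $v$, the vector $Y=X^{-1}Lv$ satisfies
\[
  \sum_ix_i\Big(Y_i-\frac{v_i}2\Big)^2\le\frac14\sum_ix_iv_i^2
  \qquad\text{and}\qquad
  \norm{Y-v}_\infty\le\norm v_\infty .
\]
\end{lemma}

\begin{proof}
We claim that $L$ is symmetric, has nonpositive off-diagonal entries
and nonnegative row sums, and satisfies $L\preceq X$. These properties
are preserved by nonnegative combinations of allocation rules. Since
$\alpha$ is nonincreasing, it suffices to treat the rule that shows the
first $k$ positions.

Say that ad $i$ arrives at time $E_i/\lambda_i$, and let $S_t$ be the
set of ads that have arrived by time $t$. An ad is shown if it is among
the first $k$ arrivals and arrives before $t_0=r^{-\beta}\in(0,\infty]$.
Thus
\[
  x_i=\int_0^{t_0}\lambda_ie^{-\lambda_it}\,
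      \Pr\big(|S_t\setminus\{i\}|<k\big)\,dt .
\]
For $j\ne i$, the probability in the integrand equals
\[
  \Pr\big(|S_t\setminus\{i,j\}|<k-1\big)
  +e^{-\lambda_jt}\Pr\big(|S_t\setminus\{i,j\}|=k-1\big).
\]
For all $i$ and $j$, including $i=j$, define
\[
  Q_{ij}=\lambda_i\lambda_j\int_0^{t_0}t\,
         \Pr\big(|S_t|=k-1,\ i\notin S_t,\ j\notin S_t\big)\,dt .
\]
Differentiating gives $L_{ij}=-Q_{ij}$ for $j\ne i$, and
\[
  L_{ii}=x_i-\lambda_i^2\int_0^{t_0}t\,\Pr\big(|S_t|<k,\ i\notin S_t\big)\,dt
  \le x_i-Q_{ii}.
\]
The matrix $Q$ is a nonnegative mixture of matrices $ww^\top$ with
$w_i=\lambda_i\mathbf 1\{i\notin S_t\}$. Hence
$L\preceq X-Q\preceq X$. Multiplying every $\lambda_j$ by $c>1$ has the
same effect as multiplying $t_0$ by $c$, which cannot decrease $x_i$.
So the row sums are nonnegative, and the claim follows.

By diagonal dominance $L\succeq0$. The eigenvalues of
$X^{-1/2}LX^{-1/2}-\frac12I$ therefore lie in $[-\frac12,\frac12]$.
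Applying this matrix to $X^{1/2}v$ gives the first inequality. For the
second, the absolute values in row $i$ of $X^{-1}L-I$ sum to
$1-\sum_jL_{ij}/x_i\le1$.
\end{proof}

Let $J(\theta)$ be the Jacobian of $F$. We measure a change $u\in\RR^K$
by the traffic it affects, using the norm
$\norm u_\theta^2=\sum_zN_z(e^\theta)u_z^2$.

\begin{lemma}\label{lem:jac}
Under \noisy, if the dispersion is at most $\kappa$ and the spread is
at most $R$, then for all $\theta,\theta',u\in\RR^K$,
\begin{align}
  \norm{J(\theta)u}_\theta&\le\tfrac12\beta\kappa\,\norm u_\theta,\label{eq:l2}\\
  \norm{J(\theta)u}_\infty&\le\beta\min\{\kappa,\,2-2/R\}\,\norm u_\infty,\label{eq:linf}\\
  \norm u_{\theta'}&\le e^{\beta\norm{\theta-\theta'}_\infty}\norm u_\theta.\label{eq:change}
\end{align}
\end{lemma}

\begin{proof}
Put $f=e^\theta$ and $v_i=u_{z_i}$, and define $Y$ on each query as in
Lemma~\ref{lem:query}. The derivative of $\ln x_i$ in direction $u$ is
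$\beta Y_i$. Differentiating the logarithm of clicks over impressions
gives
\[
  (Ju)_z=\beta\,\E_f[\Delta Y\mid z],
  \qquad\text{where}\quad\Delta_i=\frac{p_i}{T(f)(z_i)}-1 .
\]
Since $\E_f[\Delta\mid z]=0$, we may subtract any function of $z$ from
$Y$. Subtracting $u_z/2$ and using Cauchy--Schwarz,
\begin{align*}
  \norm{Ju}_\theta^2
  &\le\beta^2\kappa^2\sum_zN_z(f)\,\E_f\big[(Y-u_z/2)^2\mid z\big]\\
  &=\beta^2\kappa^2\sum_q\pi_q\sum_{i:q_i=q}x_i(Y_i-v_i/2)^2\\
  &\le\tfrac14\beta^2\kappa^2\norm u_\theta^2 .&&\text{Lemma~\ref{lem:query}}
\end{align*}
Subtracting $u_z$ instead gives
$|(Ju)_z|\le\beta\,\E_f[|\Delta|\mid z]\,\norm u_\infty$. The expectation
is at most $\kappa$. It is also twice the mean of the negative part of
$\Delta$, and so at most $2-2/R$. This proves~\eqref{eq:linf}. Finally,
$|Y_i|\le2\norm u_\infty$, so $\ln N_z$ is $2\beta$-Lipschitz in
$\theta$ for the maximum norm. This proves~\eqref{eq:change}.
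\end{proof}

\begin{theorem}\label{thm:plain}
Under \noisy, suppose that $\beta\le1/2$, or that the dispersion is at
most $\kappa<1/\beta$. Then there is exactly one self-calibrated map,
and iterating $T$ from any start converges to it geometrically.
\end{theorem}

\begin{proof}
Every instance has finite spread. In either case, \eqref{eq:linf} shows
that $F$ is a contraction for the maximum norm.
\end{proof}

\subsection{Reaching the Threshold}

When $1\le\beta\kappa<2$, the bound~\eqref{eq:l2} does not by itself
make $F$ a contraction, because the norm changes with $\theta$. A large
step can move traffic to a bucket whose error was barely counted
before. We avoid large steps by correcting the buckets gradually,
starting with those that have the most traffic.

Serve any map, and let $\theta^\circ$ be the logarithm of the observed
CTRs. Serve $e^{\theta^\circ}$, record $n_z=N_z(e^{\theta^\circ})$, and
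number the buckets so that $n_1\ge\dots\ge n_K$. Let
$\nu=n_K/\sum_zn_z$ be the smallest share of impressions. Set
\begin{gather*}
  \gamma=1-\frac{\beta\kappa}2,\qquad D=\ln R+\frac1\beta,\qquad
  \Lambda=e^{2\beta D},\qquad
  \delta=\min\Big\{\eps,\frac{\sqrt\nu}\beta\Big\},\\
  M=\Big\lceil\frac{4\beta D\Lambda^2}{\gamma^2}\Big\rceil,\qquad
  M'=\Big\lceil\frac2\gamma\ln\frac1{\beta\delta}\Big\rceil .
\end{gather*}
\emph{Ramped calibration} starts at $\theta^\circ$ and runs the
following stage for $j=1,\dots,K$.
\begin{enumerate}
\item Call the current point $\theta_0$. Record the errors
  $c_z=\theta_0(z)-F_z(\theta_0)$ for $z\le j$, and set $c_z=0$ for
  $z>j$.
\item For $t=0,\dots,M+M'-1$, leave the buckets $z>j$ unchanged and set
  \begin{equation}\label{eq:ramp}
    \theta_{t+1}(z)=F_z(\theta_t)+\max\{1-t/M,\,0\}\,c_z
    \qquad\text{for }z\le j .
  \end{equation}
\end{enumerate}
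This is ordinary recalibration, except that the initial error is phased
out over $M$ batches. It never uses the CTR of an individual ad.

\begin{theorem}\label{thm:below}
Under \noisy, suppose the dispersion is at most $\kappa<2/\beta$ and the
spread is at most $R$. Then there is exactly one self-calibrated map.
Ramped calibration finds an $\eps$-self-calibrated map using
\[
  O\!\left(\frac{KR^{4\beta}(1+\beta\ln R)}{\gamma^2}
   +\frac K\gamma\ln\Big(\frac1{\beta\eps}+\frac1\nu\Big)\right)
\]
batches, where the implied constant is absolute.
\end{theorem}

\begin{proof}
By~\eqref{eq:l2}, the Jacobian of $\theta\mapsto\theta-F(\theta)$ is
invertible everywhere. This map is proper because $F$ is bounded.
Hadamard's global inverse theorem says that a proper $C^1$ map
$\RR^K\to\RR^K$ with everywhere invertible Jacobian is a bijection. So
$F$ has exactly one fixed point.

We show by induction that stage $j$ ends with
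$|\theta(z)-F_z(\theta)|\le\delta$ for all $z\le j$. Each $F_z$ takes
values in an interval of length $\ln R$ that contains
$\theta^\circ(z)$. At the start of stage $j$ we therefore have
$|c_j|\le\ln R$, and $|c_z|\le\delta\le1/\beta$ for $z<j$. It follows
that
\[
  \norm c_{\theta^\circ}\le\sqrt{n_j}\,\ln R+\delta\sqrt{\textstyle\sum_zn_z}
  \le D\sqrt{n_j},
\]
and that $\norm{\theta_t-\theta^\circ}_\infty\le2D$ throughout the
stage. By~\eqref{eq:change}, the norms at $\theta_t$ and at
$\theta^\circ$ agree within a factor $\Lambda$.

Extend~\eqref{eq:ramp} to all $t\ge0$, and define
\[
  d_t=\theta_{t+1}-\theta_t,\qquad
  a_t=\Lambda\norm{d_t}_{\theta_t}/\sqrt{n_j}.
\]
Then $a_0=0$. Also $\norm{d_t}_\infty\le a_t$, since $d_t$ is supported
on buckets with $n_z\ge n_j$. For $s\in[0,1]$, apply~\eqref{eq:l2} at
$\theta_t+sd_t$, and use~\eqref{eq:change} on both sides, to get
\[
  \norm{J(\theta_t+sd_t)d_t}_{\theta_{t+1}}
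  \le e^{\beta(1-s)a_t}(1-\gamma)\,e^{\beta sa_t}\norm{d_t}_{\theta_t}.
\]
Integrating over $s$ gives the same bound for
$\norm{F(\theta_{t+1})-F(\theta_t)}_{\theta_{t+1}}$. On the buckets
$z\le j$ we have
$d_{t+1}=F(\theta_{t+1})-F(\theta_t)-\mathbf 1\{t<M\}\,c/M$. Since
$\Lambda^2D/M\le\gamma^2/(4\beta)$, we obtain
\[
  a_{t+1}\le(1-\gamma)e^{\beta a_t}a_t
           +\mathbf 1\{t<M\}\,\frac{\gamma^2}{4\beta}.
\]
If $a_t\le\gamma/(2\beta)$, then
$(1-\gamma)e^{\beta a_t}\le(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. By
induction $a_t\le\gamma/(2\beta)$ for all $t$, and from $t=M$ on, $a_t$
shrinks by a factor $1-\gamma/2$ per batch. Hence $a_{M+M'}\le\delta$.
For $t\ge M$ and $z\le j$ we have $d_t(z)=F_z(\theta_t)-\theta_t(z)$,
which completes the induction over stages. The total number of batches
is $O(K(M+M'))$, and $\Lambda^2=e^4R^{4\beta}$.
\end{proof}

For \oneb with fixed rational $\beta$ and $\kappa$, this gives an
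algorithm whose running time is polynomial in the input length, $R$ and
$\ln(1/\eps)$. Indeed, $F$ has a closed form and $\ln(1/\nu)$ is
polynomial in the input length. Sorting the $n_z$ only to within a
factor of two affects only the constants. By~\eqref{eq:linf}, rounding
errors grow by at most a constant factor per batch, so polynomially
many bits suffice.

\section{From Two Buckets to PPAD-Hardness}\label{sec:reduction}

We now show that one small unstable instance is enough to make
calibration hard. Section~\ref{sec:eff} needs this for rules other than
\oneb, so we work in a slightly more general setting.

A \emph{contest rule} is a real-analytic function $\sigma:\RR\to(0,1)$
with $\sigma'(0)>0$ and $\sigma'(y)\to0$ as $|y|\to\infty$. Instances in
this section have two kinds of queries. A \emph{solo query} has one ad,
which is always shown. A \emph{contest} has two ads with scores $s$ and
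$s'$. The first is shown with probability $\sigma(\ln(s/s'))$, and
otherwise the second is shown. Mechanism \oneb corresponds to
$\sigma(y)=1/(1+e^{-\beta y})$.

A \emph{gadget} is an instance with two buckets, $+$ and $-$, in which
each bucket has a solo query and each contest has one ad from each
bucket. Its impression weights $N_\pm(y)$ and observed CTRs $\mu_\pm(y)$
depend only on $y=\ln(f(+)/f(-))$. Let
\[
  H(y)=\ln\mu_+(y)-\ln\mu_-(y),\qquad g(y)=y-H(y).
\]
The self-calibrated maps correspond exactly to the zeros of $g$. We
call the gadget \emph{unstable} if $H'(y)>1$ for some $y$.

The plan is to weaken an unstable gadget until $g$ is increasing but
has a flat point, near which it behaves like $y^d$. Such a gadget
responds to a small push with the $d$th root of that push. Rare
contests between copies of the gadget can then carry signals that are
amplified at every step. We first show that the resulting equations are
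hard to solve.

\begin{lemma}\label{lem:power}
For each odd $d\ge3$ there is a $\delta>0$ such that the following
problem is PPAD-hard. We are given a square matrix $W$ with entries in
$\{0,\pm1\}$, zero diagonal, and at most two nonzero entries in each row
and column, and a vector $h$ with entries in $\{0,\pm\frac12,-1\}$. We
must find $v$ such that
\begin{equation}\label{eq:power}
  \big|v_A^d-(Wv)_A-h_A\big|\le\delta\qquad\text{for every index }A .
\end{equation}
\end{lemma}

\begin{proof}
An instance of \textsc{Pure-Circuit} is a set of nodes, each of which is
the output of exactly one gate. We must give each node a value in
$\{0,1,\bot\}$ subject to three rules. A NOT gate with input
$a\in\{0,1\}$ outputs $1-a$. A NOR gate outputs $1$ if both inputs are
$0$, and $0$ if either input is $1$. A PURIFY gate has one input and two
outputs; at least one output lies in $\{0,1\}$, and if the input lies in
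$\{0,1\}$ then both outputs equal it. This problem is PPAD-complete,
even if each node is the input of exactly one
gate~\cite[Corollary~2.3]{dfhm}.

Choose $n\ge2$ with $0.4^{1/d^n}\ge0.95$ and $5^{1/d^n}\le1.05$. Give
each node $u$ variables $v_{u,1},\dots,v_{u,n}$, and write
$\bar v_u=v_{u,n}$. The equations are $v_{u,1}^d=\ell_u$ and
$v_{u,j}^d=v_{u,j-1}$ for $j\ge2$. If the gate that outputs $u$ has input
$a$, or inputs $a$ and $b$, then
\[
  \ell_u=\begin{cases}
    -\bar v_a&\text{for NOT},\\
    -\bar v_a-\bar v_b-1&\text{for NOR},\\
    \bar v_a\pm\frac12&\text{for the two outputs of PURIFY}.
  \end{cases}
\]
This system has the stated form. Suppose $v$ satisfies~\eqref{eq:power}
with $\delta\le1$. Then $V=\norm v_\infty$ satisfies $V^d\le2V+2$, so
$V\le2$ and $|\ell_u|\le5$. The real $d$th root is uniformly continuous.
So for a small $\delta$ depending only on $d$, each $\bar v_u$ is within
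$0.05$ of $\ell_u^{1/d^n}$. Thus $|\bar v_u|\le1.1$ always, and if
$|\ell_u|\ge0.4$ then $\bar v_u$ has the sign of $\ell_u$ and
$|\bar v_u|\ge0.9$.

Give $u$ the value $1$ if $\bar v_u\ge0.9$, the value $0$ if
$\bar v_u\le-0.9$, and $\bot$ otherwise. NOT gates are satisfied. At a
NOR gate, two inputs $0$ give $\ell_u\ge0.8$, and an input $1$ gives
$\ell_u\le-0.9+1.1-1=-0.8$. At a PURIFY gate, one of
$\bar v_a\pm\frac12$ has absolute value at least $\frac12$. If
$|\bar v_a|\ge0.9$, both have the sign of $\bar v_a$ and absolute value
at least $0.4$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Suppose a contest rule has an unstable gadget with dispersion less than
$\kappa$ and spread less than $R$. Then, among instances with dispersion
less than $\kappa$ and spread less than $R$:
\begin{enumerate}
\item[(a)] for every even $K$, some instance with $K$ buckets has at
  least $3^{K/2}$ self-calibrated maps;
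\item[(b)] for some constant $\eps>0$, finding an $\eps$-self-calibrated
  map is PPAD-hard.
\end{enumerate}
In the hard instances, each bucket has a solo query and appears in a
bounded number of queries, and all weights, bids and CTRs come from a
fixed finite set of rationals.
\end{theorem}

\begin{proof}
Scaling the bids of one bucket translates the argument of $H$, and
scaling its CTRs adds a constant to $H$. Neither changes the dispersion
or the spread. We can therefore \emph{center} a gadget at any point:
move that point to $y=0$, and arrange that $\mu_+(0)=\mu_-(0)=p^*$ with
all CTRs at most $\frac12$.

For (a), center the gadget at a point where $H'>1$. Then $g(0)=0$ and
$g'(0)<0$. Since $H$ is bounded, $g$ has at least three zeros. Take
$K/2$ disjoint copies. The rest of the proof concerns (b).

\medskip\noindent\emph{Step 1: a critical gadget.}
For $t\in[0,1]$, replace each CTR $p$ in bucket $\pm$ by
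$(1-t)\mu_\pm(0)+tp$, and let $H_t$ be the resulting function. This does
not increase the spread. It multiplies standard deviations by $t$ and
means by at least $t$, so it does not increase the dispersion. The solo
queries keep $N_\pm$ bounded away from zero, so $\mu_\pm'(y)\to0$ as
$|y|\to\infty$. Hence $H_t'$ vanishes at infinity and is continuous in
$t$, uniformly in $y$. The supremum of $H_t'$ is $0$ at $t=0$ and exceeds
$1$ at $t=1$. For some $t$ it equals $1$, and is attained. Fix this $t$,
and center the gadget at a maximizer.

Now $g'\ge0$ and $g(0)=g'(0)=0$. As $g$ is analytic and unbounded, it is
strictly increasing, and
\begin{equation}\label{eq:flat}
  g(y)=cy^d\,(1+O(y))\quad\text{as }y\to0,
  \qquad\text{with $c>0$ and $d\ge3$ odd}.
\end{equation}
Some bucket, say $+$, contains two different CTRs. Fix $a>0$ such that
$p^*(1\pm a)$ lie between its smallest and largest CTRs.

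\medskip\noindent\emph{Step 2: the instance.}
Take $(W,h)$ from Lemma~\ref{lem:power} for this $d$. Let $\eta>0$ be a
small constant, and put $\omega=c\eta^{d-1}=O(\eta^2)$. From here on,
$O(\cdot)$ and $o(1)$ refer to $\eta\to0$, and are uniform in $(W,h)$ and
in its dimension.

For each index $A$, take a copy of the gadget with buckets $A+$ and
$A-$. Whenever $W_{AB}\ne0$, add two contests with unit bids, each of
weight $\omega N_+(0)/(a\sigma'(0))$. Their ads, as (CTR, bucket) pairs,
are:
\begin{center}
\begin{tabular}{ll}
first ad & second ad\\ \hline
$(p^*(1+aW_{AB}),\ A+)$ & $(p^*,\ B-)$\\
$(p^*(1-aW_{AB}),\ A+)$ & $(p^*,\ B+)$
\end{tabular}
\end{center}
Whenever $h_A\ne0$, add a solo query for $A+$ with weight
$\omega\eta|h_A|N_+(0)/a$ and CTR $p^*(1+a\sgn h_A)$.

For $z=A\pm$, let $e_z=O(\omega)$ be the impression weight that $z$
receives from the added queries when $f$ is constant. These impressions
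dilute the gadget. To compensate, replace each CTR $p$ of an original
gadget ad in bucket $z$ by $p^*+t_z(p-p^*)$, where
$t_z=1+e_z/N_\pm(0)$.

For every $f$, the shown ads of a bucket now differ from those of the
gadget by $O(\omega)$ in both weights and CTRs. The gadget's impression
weights and CTRs are bounded away from zero. So for small $\eta$ all
CTRs lie in $(0,1)$ and the dispersion is less than $\kappa$. By the
choice of $a$, the spread is less than $R$.

\medskip\noindent\emph{Step 3: decoding.}
Let $f$ be $\omega\eta^2$-self-calibrated. Write $f(z)=p^*e^{\phi_z}$,
and put
\[
  y_A=\phi_{A+}-\phi_{A-},\qquad
  \bar y=\norm y_\infty,\qquad\bar\phi=\norm\phi_\infty .
\]
The comparison with the gadget gives
$\phi_{A\pm}=\ln(\mu_\pm(y_A)/p^*)+O(\omega)$. Hence $g(y_A)=O(\omega)$.
Since $g$ is strictly increasing, $\bar y=o(1)$, and then
$\bar\phi=O(\bar y+\eta)=o(1)$. Thus every solution is close to the
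constant map $p^*$, and we may expand there.

For $z=A\pm$,
\begin{equation}\label{eq:ratio}
  \frac{T(f)(z)}{p^*}-1
  =\frac{t_zN_\pm(y_A)\big(\mu_\pm(y_A)/p^*-1\big)+I_z}
        {N_\pm(y_A)+e_z+O(\omega\bar\phi)},
\end{equation}
where $I_z$ comes from the added ads. Ads with CTR $p^*$ contribute
nothing, so $I_{A-}=0$ and
\begin{align*}
  I_{A+}&=\omega N_+(0)\Big[\sum_BW_{AB}
     \frac{\sigma(\phi_{A+}-\phi_{B-})-\sigma(\phi_{A+}-\phi_{B+})}{\sigma'(0)}
     +\eta h_A\Big]\\
  &=\omega N_+(0)\big[(Wy)_A+\eta h_A+O(\bar\phi^2)\big].
\end{align*}
By the choice of $t_z$, we have
$t_zN_\pm(y_A)=N_\pm(y_A)+e_z+O(\omega\bar\phi)$. Also
$\mu_\pm(y_A)/p^*-1=O(\bar\phi)$. So the first term in the numerator
of~\eqref{eq:ratio} contributes
$\mu_\pm(y_A)/p^*-1+O(\omega\bar\phi^2)$ to the ratio. For the second
term, we use that the denominator is $N_\pm(0)+O(\bar\phi+\omega)$.
Adding one and taking logarithms, we get
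\begin{align*}
  \phi_{A+}&=\ln\frac{\mu_+(y_A)}{p^*}+\omega\big[(Wy)_A+\eta h_A\big]
             +O\big(\omega(\bar y+\eta)^2\big),\\
  \phi_{A-}&=\ln\frac{\mu_-(y_A)}{p^*}+O\big(\omega(\bar y+\eta)^2\big),
\end{align*}
where the error terms absorb the calibration error $\omega\eta^2$.

Subtract these equations, divide by $\omega\eta=c\eta^d$, and
use~\eqref{eq:flat}. With $v=y/\eta$ and $V=\norm v_\infty$, the result
is
\[
  (1+o(1))\,v_A^d=(Wv)_A+h_A+o(1)\,(V+1).
\]
At an index where $|v_A|=V$, this gives
$(1+o(1))V^d\le2V+1+o(1)(V+1)$, so $V\le2$ for small $\eta$. Hence
$v_A^d-(Wv)_A-h_A=o(1)$ for every $A$. Fix $\eta$ so small that this
error is at most $\delta/2$. A constant-precision approximation to $v$,
which we can compute from $f$, then satisfies~\eqref{eq:power}.

The construction uses a finite list of real parameters that does not
depend on $(W,h)$. Since $\sigma$ is Lipschitz, we can replace them by
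rationals so close that $F$ changes by at most $\omega\eta^2/2$
everywhere and the strict bounds on dispersion and spread persist. Part
(b) follows with $\eps=\omega\eta^2/2$.
\end{proof}

\section{Above the Threshold: Unstable Gadgets}\label{sec:above}

To match Theorem~\ref{thm:below} we need a gadget for
which~\eqref{eq:l2} is tight. Dispersion is a supremum over all maps, so
the coefficient of variation must also reach its global maximum at the
very point where the bound is tight. This second requirement dictates
the weights below.

\begin{theorem}\label{thm:above}
Let $\beta\ge2$ and $\kappa>2/\beta$. There are constants $R$ and
$\eps>0$ such that the following holds under \oneb, for instances with
dispersion less than $\kappa$, spread less than $R$, and at most two
candidates per query. There can be $3^{K/2}$ or more self-calibrated
maps, and finding an $\eps$-self-calibrated map is PPAD-hard. For every
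$\beta>1/2$, the same conclusions hold for some finite $\kappa$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reduction}, we need only construct unstable gadgets.
For $S\in(-1,1)$, a query of \emph{type} $S$ is a contest whose bids
satisfy $(b_+/b_-)^\beta=(1+S)/(1-S)$. Types $1$ and $-1$ are solo
queries for buckets $+$ and $-$. With $\tau=\tanh(\beta y/2)$, a query of
type $S$ shows an ad from bucket $+$ with probability
\[
  \frac{(1+S)(1+\tau)}{2(1+S\tau)} .
\]
Summing $1$, $S$ and $S^2$ against these probabilities over the two
types $S=\pm s$ gives
\begin{equation}\label{eq:pair}
  \frac{1+\tau}{1-s^2\tau^2}\,
  \big(1-s^2\tau,\ \ s^2(1-\tau),\ \ s^2(1-s^2\tau)\big).
\end{equation}

\medskip\noindent\emph{The case $\beta\ge2$.}
Let $k=2/\beta\in(0,1]$. On a query of type $S$, give the ad in bucket
$\pm$ the CTR $(1+k(1\mp2S))/5$. Choose the queries as follows.
\begin{center}
\begin{tabular}{lll}
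 & Gadget I: $k\le\frac12$ & Gadget II: $k>\frac12$\\ \hline
weight $1$ each & types $\pm\sqrt{k/2}$ & types $\pm\sqrt{1-k/2}$\\
weight $1-k$ each & types $\pm1$ & two queries of type $0$\\
$M_0$ & $2+\tau-k\tau^2$ & $2-\tau-(1-k)\tau^2$\\
$M_1$ & $\tau+k\tau^2$ & $\tau-(1-k)\tau^2$
\end{tabular}
\end{center}
Queries of weight zero are omitted. All CTRs lie in $(0,1)$.

Let $\xi=1-2S$. By~\eqref{eq:pair}, the sums of $1$, $\xi$ and $\xi^2$
over the impressions of bucket $+$ are proportional to the tabulated
$M_0$ and $M_1$ and to
\[
  M_2=M_0+2kM_1+2k(1-k)\tau^2 .
\]
The common factor is $(1-s^2)/(1-s^2\tau^2)$ in Gadget~I and
$s^2(1+\tau)/(1-s^2\tau^2)$ in Gadget~II, where $\pm s$ are the types of
weight one. Thus $\mu_+(y)=(1+kM_1/M_0)/5$, and $\mu_-(y)=\mu_+(-y)$ by
symmetry. It follows that $H'(0)=\beta k/2=1$.

We claim that the dispersion is at most $k$. By symmetry it suffices to
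consider bucket $+$, whose squared coefficient of variation is
$k^2(M_0M_2-M_1^2)/(M_0+kM_1)^2$. So we need the nonnegativity of
\[
  (M_0+kM_1)^2+M_1^2-M_0M_2=(1+k^2)M_1^2-2k(1-k)\tau^2M_0 .
\]
This equals $\tau^2P(\tau)$, where for the two gadgets
\begin{align*}
  P_{\mathrm I}(\tau)&=(1-4k+5k^2)+2k^2(1+k)\,\tau+k^2(3-2k+k^2)\,\tau^2,\\
  P_{\mathrm{II}}(\tau)&=(1-4k+5k^2)-2(1-k)(1-k+k^2)\,\tau+(1-k^2)^2\,\tau^2 .
\end{align*}
The constant term is $(1-2k)^2+k^2>0$. The discriminants are
\[
  -4k^2(1-k)^2(1-2k)(3-2k)\quad\text{and}\quad
  -4k^2(1-k)^2(2k-1)(2k+5).
\]
Each is nonpositive in the range where its gadget is used, which proves
the claim.

Now keep the weights and bids, but replace $k$ in the CTRs by a slightly
larger $k'$. Then $H'(0)=\beta k'/2>1$, and the dispersion remains less
than $\kappa$, because $k<\kappa$ and the CTRs are bounded away from
zero.

Gadget~II still lacks solo queries. The distribution of shown CTRs in
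bucket $+$ extends continuously to $\tau\in[-1,1]$, and its impression
weight vanishes only at $\tau=-1$. Add a solo query of weight $w$ whose
CTR is the mean of the distribution at $\tau=-1$, and do the same,
symmetrically, for bucket $-$. Consider any sequence with $w\to0$ along
which $\tau$ and the solo query's share of impressions converge. If the
limit of $\tau$ exceeds $-1$, that share tends to zero. Otherwise, in
the limit we mix a distribution with a point mass at its own mean, which
cannot increase its coefficient of variation. So for small $w$ the
dispersion is still less than $\kappa$, and $H'(0)>1$ by continuity.

\medskip\noindent\emph{The case $\beta>1/2$.}
Use types $\pm s$ with weight one. In each query give CTR $1$ to the ad
with the lower bid, and for the moment give CTR $0$ to the other.
By~\eqref{eq:pair},
\[
  \mu_+(y)=\frac{(1-s)(1+s\tau)}{2(1-s^2\tau)},
  \qquad\text{so}\qquad H'(0)=\beta(s+s^2).
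\]
This exceeds $1$ when $s$ is close to $1$. The inequality persists if we
raise the zero CTRs slightly and add solo queries of small weight.
\end{proof}

\section{The Efficiency Cost of Tractable Calibration}\label{sec:eff}

We turn to Q3, for a single slot. An ad that is rarely shown can carry
most of the value without affecting the dispersion, so in this section
we measure unexplained variation by the spread.

\begin{theorem}\label{thm:value}
Under \oneb, if the spread is at most $R$ and each query has at most $m$
candidates, then every $\eps$-self-calibrated map $f$ satisfies
\[
  \EV(f)\ge e^{-2\eps}R^{-2}\,m^{-1/(\beta+1)}\,\OPT .
\]
If $\beta<4\sqrt R/(R-1)$, then Theorem~\ref{thm:below} applies and finds
such a map.
\end{theorem}

\begin{proof}
Each $T(f)(z)$ is an average of CTRs in bucket $z$, so $s_i$ and $p_ib_i$
agree within a factor $e^\eps R$. On any query, H\"older's inequality
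gives
$\sum_is_i^\beta\le m^{1/(\beta+1)}(\sum_is_i^{\beta+1})^{\beta/(\beta+1)}$.
The expected score of the ad shown is therefore
\[
  \frac{\sum_is_i^{\beta+1}}{\sum_is_i^\beta}
  \ge m^{-1/(\beta+1)}\max_is_i .
\]
Converting scores to values on both sides proves the bound. The last
statement follows from~\eqref{eq:kR}.
\end{proof}

Could a different way of randomizing do better? A \emph{one-slot rule}
maps each list of positive scores to a distribution over the
candidates. We require that it treat the candidates symmetrically, that
it be unchanged when all scores are scaled by a common factor, and that
each ad's probability be nondecreasing in its own score. It need not be
continuous. For $R>1$, define
\[
  \beta_R=\frac{\sqrt R+1}{\sqrt R-1}.
\]

\begin{theorem}\label{thm:rules}
Fix a one-slot rule, $m\ge2$ and $R>1$. At least one of the following
holds.
\begin{enumerate}
\item[(a)] For some constant $\eps>0$, finding an $\eps$-self-calibrated
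  map is PPAD-hard, on instances that have such a map, spread at most
  $R$, and at most $m$ candidates per query.
\item[(b)] On some instance with $m$ candidates and spread $1$, every
  map has $\EV(f)\le2m^{-1/(\beta_R+1)}\,\OPT$, although \one attains
  $\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma(y)$ be the probability that the rule picks the first of $m$
ads with scores $(e^y,1,\dots,1)$. Then $\sigma$ is nondecreasing and
$\sigma(0)=1/m$. A query with one ad and $m-1$ copies of a second ad acts
as a contest governed by $\sigma$.

Suppose first that $\sigma(y+u)\le e^{\beta_Ru}\sigma(y)$ for all $y$ and
all $u>0$. Take a single query whose ads share a bucket and a CTR, with
bids $(b,1,\dots,1)$, where $b=m^{1/(\beta_R+1)}$. Then
\[
  \frac{\EV(f)}{\OPT}\le\sigma(\ln b)+\frac1b
  \le\frac{b^{\beta_R}}m+\frac1b=\frac2b,
\]
which is (b).

Otherwise $\sigma(y+u)>e^{\beta_Ru}\sigma(y)$ for some $y$ and $u>0$.
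Choose $y_1<y$ and $y_2>y+u$ with
$\sigma(y+u)>e^{\beta_R(y_2-y_1)}\sigma(y)$. Let
$\tilde\sigma(x)=\E\,\sigma(x+\zeta Z)$, where $Z$ is standard normal and
$\zeta>0$. This function is analytic, and its derivative is a Gaussian
density convolved with the finite nonzero measure $d\sigma$. So it is a
contest rule. As $\zeta\to0$, monotonicity gives
$\limsup\tilde\sigma(y_1)\le\sigma(y)$ and
$\liminf\tilde\sigma(y_2)\ge\sigma(y+u)$. Fix a small $\zeta$. By the
mean value theorem, there are $y_0$ and $R'\in(1,R)$ with
$\tilde\sigma'(y_0)/\tilde\sigma(y_0)>\beta_{R'}$.

Build a gadget for $\tilde\sigma$ with one contest of weight $1$ and bid
ratio $e^{y_0}$, whose first ad is in bucket $+$ and has CTR $1$. Give
bucket $+$ a solo query with CTR $1/R'$ and weight
$\sqrt{R'}\,\tilde\sigma(y_0)$. Give bucket $-$ any solo query, and give
both its ads the same CTR. At $y=0$ the contest supplies a share
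$\sqrt{R'}/(\sqrt{R'}+1)$ of the clicks of bucket $+$, and a share
$1/(\sqrt{R'}+1)$ of its impressions. Hence
\[
  H'(0)=\frac{\tilde\sigma'(y_0)}{\tilde\sigma(y_0)}\cdot
        \frac{\sqrt{R'}-1}{\sqrt{R'}+1}>1 .
\]
Theorem~\ref{thm:reduction} now gives hard instances for $\tilde\sigma$,
with spread less than $R$ and some accuracy $\eps_0>0$.

It remains to return to the given rule. Choose a finitely supported
random variable $U$, with rational probabilities and rational values of
$e^U$, whose distribution function is uniformly close to that of
$\zeta Z$. Since $\sigma$ is monotone and bounded, $\E\,\sigma(x+U)$ is
uniformly close to $\tilde\sigma(x)$. Replace each contest by one query
for each value of $U$, dividing its weight accordingly and multiplying
the first bid by $e^U$. By the last sentence of
Theorem~\ref{thm:reduction}, one fixed choice of $U$ changes $F$ by at
most $\eps_0/4$ everywhere, on all the hard instances.

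Every $\eps_0/2$-self-calibrated map of the new instance is therefore
$\eps_0$-self-calibrated for the old one. Such maps exist: the old
instance has a self-calibrated map by Brouwer's theorem, and every map
close enough to it qualifies. This is (a).
\end{proof}

\begin{corollary}\label{cor:one}
For every $R>1$, alternative (a) holds with $m=2$ for \one, for \one
mixed with a uniformly random choice that is made with probability less
than one, and for \one with independent, identically distributed
log-normal noise on the scores.
\end{corollary}

\begin{proof}
The proof above gives (a) whenever
$\sigma(y+u)>e^{\beta_Ru}\sigma(y)$ for some $y$ and $u>0$. In the first
two cases $\sigma$ jumps at zero. In the third, $\sigma$ is a normal
distribution function, and its logarithm has unbounded slope.
\end{proof}

So for the deterministic auction, the sufficient condition \texttt{E1}
of~\cite{mm} has no approximate version that keeps calibration
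tractable at arbitrary accuracy. Among rules for which calibration is
tractable, and assuming that PPAD-hard problems are not,
Theorems~\ref{thm:value} and~\ref{thm:rules} place the best exponent of
$m$ in the efficiency loss between
\[
  \frac{\sqrt R-1}{2\sqrt R}
  \qquad\text{and}\qquad
  \frac{R-1}{R-1+4\sqrt R}.
\]
As $R\to1$, both are $\frac14\ln R-\frac1{16}\ln^2R+O(\ln^3R)$. For $R=2$
they are $0.1464$ and $0.1502$, to four places.

\section{Discussion and Future Work}

Prediction quality and auction noise can be traded against each other
at an exact rate. Halving the unexplained variation doubles the largest
$\beta$ for which calibration is guaranteed to be well-posed and
tractable, and the numbers of buckets, candidates and slots play no
part in this condition. The negative results are worst-case statements,
so a particular market may behave well above the threshold. The
accuracy $\eps$ in the hardness theorems is independent of the instance,
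but it depends on the parameters and may be very small.

Several questions remain. For $1/2<\beta<2$, we have shown that the
critical dispersion is finite and at least $2/\beta$, but we have not
found its value. We have not treated the case $\beta\kappa=2$. For
$1\le\beta\kappa<2$, we do not know whether plain iteration of $T$
always converges, or whether the factor $R^{4\beta}$ in
Theorem~\ref{thm:below} can be removed. Finally, we randomize the
ranking and calibrate a deterministic map under a fixed distribution of
queries. The version of the closing question of~\cite{mm} in which
queries need not be IID is not settled here.

\begin{thebibliography}{99}\small

\bibitem{ag} E.~L. Allgower and K.~Georg.
\emph{Numerical Continuation Methods: An Introduction}. Springer, 1990.

\bibitem{acpsy} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm, and J.~Yan.
On the computational complexity of performative prediction.
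arXiv:2601.20180, 2026.

\bibitem{bdlz} D.~Bergemann, P.~D\"utting, R.~Paes Leme, and S.~Zuo.
Calibrated click-through auctions. In \emph{The Web Conference}, 2022.

\bibitem{dfhm} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos.
Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.
arXiv:2209.15149.

\bibitem{emmz} A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis.
Optimal approximation--smoothness tradeoffs for soft-max functions.
In \emph{NeurIPS}, 2020. arXiv:2010.11450.

\bibitem{fan} Y.~Fan, N.~Si, and K.~Zhang.
Calibration matters: Tackling maximization bias in large-scale
advertising recommendation systems. In \emph{ICLR}, 2023.

\bibitem{fp} G.~Farina and J.~C. Perdomo.
Stabilizing performative feedback loops with minimal model deployments.
arXiv:2609.14065, 2026.

\bibitem{hk} E.~Hazan and S.~Kakade.
(Weak) calibration is computationally hard. In \emph{COLT}, 2012.

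\bibitem{mdp} A.~Mahrous and R.~Di Pietro.
The reflexivity threshold: A phase transition for multi-agent
performative prediction. arXiv:2610.29577, 2026.

\bibitem{mm} H.~B. McMahan and O.~Muralidharan.
On calibrated predictions for auction selection mechanisms.
arXiv:1211.3955, 2012.

\bibitem{mmg} M.~Mofakhami, I.~Mitliagkas, and G.~Gidel.
Performative prediction with neural networks. In \emph{AISTATS}, 2023.

\bibitem{pzmh} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt.
Performative prediction. In \emph{ICML}, 2020.

\bibitem{pp} T.~J. Perkins and D.~Precup.
A convergent form of approximate policy iteration. In \emph{NIPS}, 2002.

\bibitem{sly} A.~Sly.
Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.

\bibitem{funnel} A.~Somani, R.~Ragesh, V.~Joshi, and A.~Singh.
Lost in the funnel: Selection-induced miscalibration in ranking and
decision systems. arXiv:2611.22595, 2026.

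\bibitem{sgsp} Stochastic generalised second-price auctions.
arXiv:2612.26479, 2026.

\bibitem{wang} T.~Wang.
Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

\end{thebibliography}

\end{document}
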